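# The Critical Width of One-hidden-layer Convolutional Networks, with and without Overlaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Du and Goel showed that a convolutional network with one filter and an unknown output layer can be learned in polynomial time from symmetric isotropic inputs, provided the stride is large and the activation is a (leaky) ReLU. We determine how far the condition on the activation can be relaxed. To every non-affine Lipschitz activation we attach an explicit number $\kappa\in[1,\infty]$. Proper learning passes from polynomial time to NP-hard at $\kappa+O(1)$ patches if the patches are disjoint, and at $(6\kappa)^{1/3}+O(1)$ patches if they may overlap as Du and Goel allow. In particular, their theorem extends exactly to the activations whose odd part is linear and nonzero. For ELU, or ReLU with any positive bias, eight disjoint patches are easy and ten are hard. For wider networks we also rule out improper learners.

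## 1 Introduction

Efficient algorithms for convolutional networks usually need strong assumptions on the input. An exception is the algorithm of Du and Goel [6], which learns both layers of

$$f(x,w,a)=\sum_{j=1}^k a_j\,\sigma(w^\top P_jx)\tag{1}$$

under any bounded, symmetric, isotropic distribution. Here $P_j$ selects $r$ consecutive coordinates of $x\in\mathbb R^d$, starting at position $(j-1)s+1$. They assume that $s\ge\lfloor r/2\rfloor+1$ and that $\sigma$ is linear on each side of the origin. Could a better algorithm handle a sigmoid, an ELU, or a bias term?

**Our Contributions.** Write $\sigma_\pm(t)=\sigma(t)\pm\sigma(-t)$. Let $[\gamma-\rho,\gamma+\rho]$ be the smallest closed interval containing all difference quotients of $\sigma_-$. Define

$$\kappa=\begin{cases}\gamma^2/\rho^2&\text{if }|\gamma|>\rho,\\ 1&\text{otherwise.}\end{cases}$$

Thus $\kappa=\infty$ exactly when $\sigma_-$ is linear and nonzero.

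| Activation | $\kappa$ |
|---|---|
| ReLU, leaky ReLU, GELU, SiLU, softplus | $\infty$ |
| Leaky ReLU of slope $\alpha\in[0,1)$ with a positive bias | $(3+\alpha)^2/(1-\alpha)^2$ |
| ELU, ReLU with a positive bias | $9$ |
| Sigmoid, tanh, ReLU6, ReLU with a negative bias | $1$ |

**Theorem 1.1 (Main Theorem, informal).** *Under symmetric isotropic inputs, the number of patches at which properly learning (1) becomes intractable is $\kappa+O(1)$ for disjoint patches and $(6\kappa)^{1/3}+O(1)$ for large strides. Both $O(1)$ terms are bounded by absolute constants.*

Theorem 3.1 gives the precise statement. Its lower bounds hold with noiseless labels, constant weight norms and constant target error.

**Technical Insights.** A hard instance cannot simply be whitened, because a general linear change of variables destroys weight sharing. We instead add *silent* inputs, whose labels are the same for all candidate filters.

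For example, take $\sigma(t)=\max(t+5,0)$ and an unknown weight $z=\pm1$. Give three patches the pre-activation $20+4z$, three patches $-20+4z$, and four patches $-3z$. The outputs sum to $95$ for both values of $z$, and also after negating the input. The coefficients of $z$ have squared sum $144$ and sum of squares $132$, so randomly permuted patches are positively correlated. Negatively correlated silent inputs are easy to find, and a mixture of the two kinds is isotropic.

We show that silent inputs can produce isotropy almost as soon as isotonic regression loses its guarantee. For overlapping patches this uses an output layer with a parabolic profile.

**Related Work.** Goel, Klivans and Meka [10] introduced Convotron, building on GLMtron [12]. They observed that symmetry removes the even part of a leaky ReLU from its correlations with linear functions. This observation underlies [6] and [9]. Our upper bounds adapt Convotron, viewed as a monotone operator method as in [11], and use the weighted patch matrix of [6]. That GELU, SiLU and softplus are even plus linear is well known; see [13]. Cao and Gu [3] handle all monotone Lipschitz activations for Gaussian inputs and disjoint patches. Our results show that their activations cannot be combined with the distributions of [6].

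Brutzkus and Globerson [2] proved distribution-free NP-hardness for a ReLU filter. They reduce from set splitting, as Blum and Rivest [1] did, and we use a signed version of that problem. Daniely and Vardi proved hardness of improper learning by encoding constraints in patches [4] and by using local pseudorandom generators [5]. We borrow both ideas. Shamir [14] proved lower bounds for algorithms that whiten their data. None of these results gives hardness for (1) under symmetric isotropic inputs.

**Organization.** Section 2 fixes the model. Section 3 gives the construction and the theorems, and Section 4 proves the main lower bound. Section 5 lists open questions. The appendices contain auxiliary lemmas, the algorithms and the bounds for improper learners.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $e_j$ for basis vectors and $\mathbf 1$ for the all-ones vector. The *moment* of a finite set of vectors $\xi$ with weights $p_\xi\ge0$ is $\sum p_\xi\,\xi\xi^\top$.

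A learner receives independent examples $(x,y)$ with $y=f(x,w^*,a^*)$, together with a bound $R\ge1$ on $\|w^*\|$ and $\|a^*\|$. With probability $9/10$ it must output an efficiently evaluable hypothesis with mean squared error at most $\epsilon$. It is *proper* if it outputs a network (1) with the same architecture and the same norm bound. Polynomial time means $\mathrm{poly}(d,B,R,1/\epsilon)$, with $B$ as below. The activation is fixed, and algorithms may evaluate it.

Learners read real numbers digit by digit. In our hard distributions, coordinates and labels take $O(1)$ values for each $d$, and the probabilities are computed from $O(1)$ real constants. Our reductions receive polynomially many digits of these numbers as advice, which makes the sampling error exponentially small. This advice is the only reason we assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$ rather than $\mathrm{NP}\ne\mathrm{RP}$.

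## 3 Main Result

### 3.1 Assumptions

The first assumption is that of [6].

**Assumption 3.1 (Input Distribution).** The vectors $x$ and $-x$ have the same law, $\mathbb E[xx^\top]=I$, and $\|x\|\le B$ almost surely.

**Assumption 3.2 (Activation).** The function $\sigma$ is $L$-Lipschitz and not affine.

### 3.2 Construction

The filter encodes a vector $z\in\{\pm1\}^n$, and we set $z_0=1$. An input consists of scalars $c_j$ and blocks $X_j\in\mathbb R^n$. Its $i$-th *row* $\xi_i$ lists the $i$-th coordinates of the blocks. We use two layouts, each with some designated *pairs* of patches.

* **Disjoint layout.** Here $r=s=n+1$ and $x=(c_1,X_1,\dots,c_k,X_k)$. The filter is $(1,z)$ and $a=\mathbf 1$. The pairs are $(1,2),(3,4),\dots$. Put $D=I$.
* **Overlapping layout.** Here $r=2n+1$, $s=n+1$ and $x=(X_0,c_1,X_1,\dots,c_k,X_k)$. The filter is $(-z,1,z)$. For $j\le12$ we take $a_j=1$ if $j$ is odd and $a_j=0$ if $j$ is even. For $j>12$ we take $a_j=j(k+1-j)$. The pairs are $(1,3),(5,7),(9,11)$. Put $(D\xi)_j=\xi_j-\xi_{j-1}$ for $\xi\in\mathbb R^{\{0,\dots,k\}}$.

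In both layouts the network computes

$$f_z(x)=F\Big(c+\sum_{i=1}^n z_iD\xi_i\Big),\qquad F(t)=\sum_{j=1}^ka_j\sigma(t_j).$$

An input $x$ is *silent* if neither $f_z(x)$ nor $f_z(-x)$ depends on $z$. Inputs whose rows all vanish are silent. A vector $\xi$ is *silent* if for some $c$,

$$F(c+D\xi)=F(c-D\xi)\quad\text{and}\quad F(-c+D\xi)=F(-c-D\xi).$$

An input with this $c$ and a single nonzero row $\pm\xi$ is then silent.

Lemma A.1 supplies a number $b$ and a nonzero even function

$$\phi(t)=\sigma(b+t)+\sigma(b-t)-2\sigma(b).$$

For a pair $\pi=(j,j')$ let $\zeta_\pi=e_j-e_{j'}$. Given one form $v_\pi(z)=\sum_{i=0}^nv_{\pi i}z_i$ for each pair, the corresponding *paired input* has

$$c=b\mathbf 1+\sum_\pi v_{\pi0}\zeta_\pi,\qquad \xi_i=\sum_\pi v_{\pi i}\zeta_\pi .$$

The two patches of $\pi$ have pre-activations $b\pm v_\pi(z)$. Every other patch of nonzero weight has pre-activation $b$. Hence

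$$f_z(x)=\sigma(b)\sum_ja_j+\sum_\pi\phi(v_\pi(z)),\qquad f_z(-x)=\sigma(-b)\sum_ja_j\pm\sum_\pi\phi(v_\pi(z)),\tag{2}$$

where the sign depends only on $\sigma$. Negating a form changes neither label.

The reduction has three stages.

* **Stage 1** finds silent vectors whose moment is almost a multiple of the identity.
* **Stage 2** uses them to complete any sparse family of paired inputs to an isotropic distribution.
* **Stage 3** encodes a Boolean formula in such a family.

### 3.3 Main Theorem

Call a fixed width $k$ *hard* if there are constants $R,\epsilon>0$ for which no proper learner runs in time $\mathrm{poly}(d)$, even with $B=O(\sqrt d)$, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.

**Theorem 3.1 (Theorem 1.1, formal).** *There is an absolute constant $C_0$ such that the following hold under Assumptions 3.1 and 3.2.*

1. *For $s=r$, proper learning takes polynomial time if $k<\kappa$, and every $k\ge\kappa+6$ is hard. If $\kappa=9$, every $k\ge10$ is hard.*
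2. *For all $s\ge r/2$, proper learning takes polynomial time if $\binom{k+2}3<\kappa$. For $s=\lfloor r/2\rfloor+1$, every $k\ge(6\kappa)^{1/3}+C_0$ is hard.*

The algorithm in part 2 covers all $k\le(6\kappa)^{1/3}-1$. If $\kappa=\infty$, the running time is also polynomial in $k$.

For improper learners we use the assumption of [5], with circuits as distinguishers.

**Assumption 3.3 (Local Pseudorandom Generators).** For every $C>1$ there is a predicate $Q:\{\pm1\}^\ell\to\{\pm1\}$ with the following property. Draw a uniform $z\in\{\pm1\}^n$ and $n^C$ independent uniform $\ell$-tuples $S$ of distinct indices. Given the tuples, no polynomial-size circuit distinguishes the bits $Q(z_S)$ from uniform bits with advantage above $1/3$.

**Theorem 3.2 (Improper Learning).** *Let $\kappa<\infty$, let $s=r$, and let $a^*=\mathbf 1$ be known. The following hold with $B=O(\sqrt d)$ and with $R,\epsilon$ independent of $d$.*

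1. *If $k\ge\max\{3^\ell,\kappa+6\}$, a learner making $q$ statistical queries of tolerance $\tau$ needs $q/\tau^2\ge\frac13\binom{r-1}{\ell}$.*
2. *Under Assumption 3.3, for every $C$ there is a width $k$ at which no learner runs in time $O(d^C)$.*

## 4 Proofs and Technical Insights

Throughout this section $\kappa<\infty$.

### 4.1 Analysis of Stage 1

By choosing $c_j$, we can make patch $j$ operate near either extreme slope of $\sigma_-$. This lets us cancel the odd part of the label. A winding argument cancels the even part at the same time, at the cost of one patch. Define

$$N(h)=\sum_j|a_jh_j|-2\max_j|a_jh_j|.$$

**Lemma 4.1 (Silent Directions).** *If*

$$\sqrt\kappa\,|\langle a,D\xi\rangle|<N(D\xi),\tag{3}$$

*then $\theta\xi$ is silent for all sufficiently small $\theta>0$.*

*Proof.* Put $h=D\xi$. Since $\kappa$ is finite, $|\gamma|\le\rho\sqrt\kappa$. If $\rho=0$, then $\sigma$ is even and $c=0$ works. Otherwise (3) gives $|\gamma\langle a,h\rangle|<\rho N(h)$. Let

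$$\Phi_\pm(c)=\sum_ja_j\big[\sigma_\pm(c_j+\theta h_j)-\sigma_\pm(c_j-\theta h_j)\big].$$

We need a common zero of $\Phi_-$ and $\Phi_+$. The function $\Phi_-$ is even in each $c_j$, while $\Phi_+(-c)=-\Phi_+(c)$. Moreover,

$$\Phi_-(c)=2\theta\sum_ja_jh_jq_j,$$

where $q_j\in[\gamma-\rho,\gamma+\rho]$ is a difference quotient of $\sigma_-$ centered at $c_j$.

A Lipschitz function is the integral of its derivative. So for each $\eta>0$ there are points $t_\pm$ at which $\sigma_-'$ exists and is within $\eta$ of $\gamma\pm\rho$. For small $\theta$, the relevant quotients at these points are within $2\eta$ of $\gamma\pm\rho$. Let $c_j^+=t_+$ if $a_jh_j>0$ and $c^+_j=t_-$ otherwise. Let $c^-$ make the opposite choices.

If $c$ agrees with $c^+$ up to sign in all but one coordinate, then

$$\frac{\Phi_-(c)}{2\theta}\ge\gamma\langle a,h\rangle+\rho N(h)-2\eta\sum_j|a_jh_j|>0$$

for small $\eta$. In the same way, $\Phi_-(c)<0$ if $c$ agrees with $c^-$ up to sign in all but one coordinate.

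Let $\omega(\tau)$, $0\le\tau\le1$, travel from $\mathbf 1$ to $-\mathbf 1$ along edges of the cube $[-1,1]^k$. For $(\tau,\lambda)\in[0,1]^2$ define

$$\Psi(\tau,\lambda)=\Phi_-(c)+\mathrm i\,\Phi_+(c),\qquad c_j=\omega_j(\tau)\big((1-\lambda)c_j^-+\lambda c_j^+\big).$$

Then $\operatorname{Re}\Psi(\tau,0)<0<\operatorname{Re}\Psi(\tau,1)$ and $\Psi(1,\lambda)=\overline{\Psi(0,\lambda)}$.

Suppose $\Psi$ has no zero. It then has a continuous argument $\vartheta$ with $|\vartheta(\tau,1)|<\pi/2$. The sum $\vartheta(0,\lambda)+\vartheta(1,\lambda)$ lies in $2\pi\mathbb Z$ and vanishes at $\lambda=1$, so it vanishes at $\lambda=0$. Hence $\vartheta(\tau,0)=0$ for some $\tau$. This contradicts $\operatorname{Re}\Psi(\tau,0)<0$. ∎

**Lemma 4.2 (Silent Frames).** *In each range of $k$ declared hard by Theorem 3.1, the corresponding layout has a finite weighted set of silent vectors with moment $\lambda I-\sum_\pi\zeta_\pi\zeta_\pi^\top$ for some $\lambda>0$.*

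*Proof for the disjoint layout.* It suffices to find a silent $\xi$ with

$$\langle\mathbf 1,\xi\rangle^2>\|\xi\|^2.\tag{4}$$

Indeed, all permutations of $\xi$ are silent. With a suitable common weight, their moment has constant diagonal and all off-diagonal entries equal to $1$. Each $e_j-e_{j'}$ is silent with $c=0$. Adding these for all $j<j'$, with unit weights, gives $\lambda I$. Now omit the vectors $\zeta_\pi$.

If $k\ge\kappa+6$, then $(k-3)^2>k\kappa$. Choose $\xi\in[-1,1]^k$ with all but at most one entry equal to $\pm1$, and with

$$\sqrt k<\langle\mathbf 1,\xi\rangle<(k-3)/\sqrt\kappa .$$

Since $N(\xi)\ge k-3$, both (3) and (4) hold. Lemma 4.1 gives a silent multiple of $\xi$.

Next let $\kappa=9$ and $k\ge10$. After negating $\sigma$ if necessary, the slope interval is $[\alpha,2\alpha]$ with $\alpha>0$. With $t_\pm$ as in Lemma 4.1, take

$$\xi=\theta(4,4,4,4,4,4,-\tau,-\tau,-\tau,-\tau),$$
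$$c=(t_-,t_-,t_-,-t_-,-t_-,-t_-,t_+,t_+,-t_+,-t_+),$$

padded with zeros. Then $\Phi_+(c)=0$ by symmetry. For small $\eta$ and $\theta$, the quantity $\Phi_-(c)/2\theta$ is uniformly close to $(24-8\tau)\alpha$ on $[2.99,3.01]$, so it has a zero there. On this interval $(24-4\tau)^2>143>96+4\tau^2$, which gives (4). ∎

*Proof for the overlapping layout.* All implied constants in this proof are absolute, and $k\ge C_0$ is large. Put $a_0=a_{k+1}=0$. For $0\le j\le k$ let $g_j=a_{j+1}-a_j$ and $A_j=a_{j+1}+a_j$. Then $g_j=O(k)$, $A_j=O(k^2)$, and $g_j=k-2j$ for $j>12$.

Let $E$ be the set of even indices, or the set of odd indices, in $\{0,\dots,k\}$. For $\xi$ supported on $E$,

$$\langle a,D\xi\rangle=-\langle g_E,\xi\rangle,\qquad\sum_j|a_j(D\xi)_j|=\sum_{j\in E}A_j|\xi_j|.$$

Direct summation gives

$$\sum_{j\in E}A_j=\|a\|_1=\frac{k^3}6+O(k^2),\qquad\|g_E\|^2=\frac{k^3}6+O(k^2).$$

Let $u=g_E/\|g_E\|$. For $\omega\in\{\pm1\}^E$ and $|\tau|\le2$ set

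$$\xi(\omega,\tau)=\omega+(\tau-\langle u,\omega\rangle)u .$$

Since $|\langle u,\omega\rangle|=O(\sqrt k)$, we have $|\xi_j-\omega_j|=O(|g_j|/k)$. It follows that $\max_j|a_j(D\xi)_j|=O(k^2)$. It also follows that $|\xi_j|\ge1/2$ at $\Omega(k)$ indices near $k/2$, where $A_j=\Omega(k^2)$. Therefore

$$Y(\omega)=\min\Big\{\|a\|_1,\ \min_{|\tau|\le2}N(D\xi(\omega,\tau))\Big\}$$

is positive for every $\omega$. From $|\xi_j|\ge\omega_j\xi_j$ we get

$$Y(\omega)\ge\|a\|_1-\big(2+|\langle u,\omega\rangle|\big)\Big|\sum_{j\in E}A_ju_j\omega_j\Big|-O(k^2).$$

For uniform $\omega$, Cauchy–Schwarz bounds the mean of the middle term by $3\max_jA_j$. Thus

$$\bar Y:=(\mathbb EY^2)^{1/2}=\frac{k^3}6+O(k^2),$$

and in particular $Y/\bar Y\le2$.

Take $\xi=\xi(\omega,\pm Y(\omega)/\bar Y)$ with an independent uniform sign. Then

$$\mathbb E[\xi\xi^\top]=(I_E-uu^\top)+uu^\top=I_E,\qquad|\langle a,D\xi\rangle|=\frac{\|g_E\|}{\bar Y}\,Y(\omega).$$

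So every value of $\xi$ satisfies (3) provided

$$\kappa<\bar Y^2/\|g_E\|^2=k^3/6+O(k^2).$$

This holds for large $C_0$, because $6\kappa\le(k-C_0)^3\le k^3-C_0k^2$.

The two choices of $E$ together give finitely many weighted vectors that satisfy (3) and have moment $I$. Since (3) is an open condition, it survives multiplying these vectors by $(I-\lambda^{-1}\sum_\pi\zeta_\pi\zeta_\pi^\top)^{1/2}$ for large $\lambda$. Multiply all weights by $\lambda$. Finally, replace each vector by a silent multiple from Lemma 4.1, and adjust its weight to preserve the moment. ∎

### 4.2 Analysis of Stage 2

From now on, implied constants may depend on $\sigma$ and $k$. A weighted family of paired inputs is *sparse* if

* its total weight is $O(n)$;
* each input has $O(1)$ nonzero coefficients $v_{\pi i}$, all of size $O(1)$;
* each index $i\ge1$ occurs in inputs of total weight $O(1)$.

The family may also contain inputs with zero rows and $\|c\|=O(1)$.

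To *sample* a weighted family, choose an input with probability proportional to its weight. If it is paired, give its forms independent uniform signs. Then give the whole input a uniform sign.

**Lemma 4.3 (Silent Whitening).** *Suppose the conclusion of Lemma 4.2 holds. Then silent inputs of norm $O(1)$ can be added to any sparse family, in polynomial time, so that*

* *the total weight is $Zn$;*
* *the sampled input has diagonal covariance, equal to $V_0$ on $c$ and to $V_1/n$ on the blocks.*

*The positive constants $Z,V_0,V_1$ depend only on $\sigma$, $k$ and the constants in the definition of sparsity.*

*Proof.* Let $m_\pi(i,i')$ be the weighted sum of $v_{\pi i}v_{\pi i'}$ over the paired inputs. After averaging over signs, the unnormalized moment between rows $i$ and $i'$ is $\sum_\pi m_\pi(i,i')\zeta_\pi\zeta_\pi^\top$. The moment between $c$ and row $i$ has the same form, with $m_\pi(0,i)$. Sparsity gives $\sum_{i'}|m_\pi(i,i')|=O(1)$ for each $i\ge1$.

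*Cross moments.* Fix $0\le i<i'$ and three pairs, and take $t_1,t_2,t_3$ from Lemma A.1(i). For $\chi=\pm1$, place the forms

$$\tfrac{t_1}2(z_i+\chi z_{i'}),\qquad\tfrac{t_2}2(z_i-\chi z_{i'}),\qquad\tfrac{t_3}2(z_i-\chi z_{i'})$$

on these pairs, in any order. The sum in (2) is either $\phi(t_1)$ or $\phi(t_2)+\phi(t_3)$. These are equal, so the input is silent.

With unit weight, this input changes the three numbers $m_\pi(i,i')$ by a permutation of $\frac\chi4(t_1^2,-t_2^2,-t_3^2)$. That vector is nonconstant and has nonzero sum, so its permutations span $\mathbb R^3$. Since both signs $\chi$ are available, nonnegative weights of total size $O(|m_\pi(i,i')|)$ cancel any one $m_\pi(i,i')$ and leave the other cross moments unchanged. Cancel them all. This adds weight $O(n)$, and each $m_\pi(i,i)$ with $i\ge1$ remains $O(1)$.

*Rows.* The paired input whose only nonzero form is $v_\pi=z_i$ is silent, because $\phi$ is even. Use these inputs to raise all $m_\pi(i,i)$, $i\ge1$, to a common positive constant $\Lambda$. In each row, add the set of Lemma 4.2 with its weights multiplied by $\Lambda$. Split each weight equally between $\xi$ and $-\xi$, keeping the same $c$. No cross moments appear, and each row now has moment $\Lambda\lambda I$.

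*Scalars.* The moment $M$ of $c$ has entries $O(n)$. For a large constant $\Lambda'$, the matrix $\Lambda'nI-M$ is diagonally dominant. It is therefore the moment of vectors $e_j$ and $e_j\pm e_{j'}$ with total weight $O(n)$. Add these as values of $c$, with zero rows. Finally, add the zero input to bring the total weight to $Zn$. ∎

Divide $c$ by $\sqrt{V_0}$ and the blocks by $\sqrt{V_1/n}$, and rescale filters inversely. This respects weight sharing in both layouts. The resulting distribution satisfies Assumption 3.1 with $B=O(\sqrt d)$. The target filter has squared norm at most $V_0+2V_1$, so $R$ can be taken constant. We continue to calculate in the original coordinates.

### 4.3 Analysis of Stage 3

We use the following result of Feige [7]. Consider 3-CNF formulas with three distinct variables per clause, in which every variable occurs exactly five times. For some $\delta>0$, it is NP-hard to distinguish satisfiable formulas of this kind from those in which every assignment violates at least a $\delta$ fraction of the clauses.

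Represent "true" by $+1$. For each clause $l_1\vee l_2\vee l_3$, introduce a new variable $y$ and the triples $(l_1,l_2,y)$ and $(-y,l_3,-z_0)$. Call a triple *satisfied* if its entries are not all equal. The clause holds exactly when some $y$ satisfies both triples. We obtain $\Theta(n)$ triples on $n$ variables, with each index $i\ge1$ in at most five triples.

Take $\theta_0$ from Lemma A.1(ii), and a grid in $[0,\theta_0]$ of mesh $\eta$. The *tests* of a triple $(l_1,l_2,l_3)$ are the paired inputs with form $\theta u$ on the first pair and zero on the others. Here $\theta$ runs over the grid and

$$u\in\{l_1,\ l_2,\ l_3,\ l_1+l_2+l_3\}.$$

The tests of each triple share weight $1$ equally.

In the overlapping layout we add four more inputs. Fix $t$ with $\sigma(t)\ne\sigma(0)$, and include the inputs with zero rows and $c\in\{0,te_1,te_2,te_4\}$, each with weight $n$.

The family is sparse, with constants independent of $\eta$. Apply Lemma 4.3. The resulting $Z$ and $R$ are also independent of $\eta$.

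If $z$ satisfies all triples, then $|u(z)|=1$ in every test. By (2), the label of the test is $\sigma(b)\sum_ja_j+\phi(\theta)$, and the label of its negation is likewise known. All other inputs are silent. We can therefore generate labeled examples without knowing $z$.

**Lemma 4.4 (Rounding).** *For suitable constants $\eta,\epsilon>0$ the following holds. If the formula is satisfiable, any proper hypothesis with error at most $\epsilon$ yields, in polynomial time, an assignment violating less than a $\delta$ fraction of the clauses.*

*Proof.* Let $\hat a$ be the output layer of the hypothesis. Write its filter as $(\hat z_0,\hat z)$ or $(\hat p,\hat z_0,\hat z)$, according to the layout. The norm bound gives $\|\hat a\|,|\hat z_0|=O(1)$ and $\|\hat z\|^2,\|\hat p\|^2=O(n)$. We will choose a large $T$, then a small $\eta$, then a small $\epsilon$.

Call a triple *good* if the hypothesis errs by at most $\eta$ on each of its tests, and all filter entries belonging to its variables have size at most $T$. Each test has probability $\Omega(\eta/n)$. So the number of triples that are not good is

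$$O(n/T^2)+O(n\epsilon/\eta^3).\tag{5}$$

In the overlapping layout, a small $\epsilon$ also forces error at most $\eta$ on the four extra inputs. Put $\Delta=\sigma(t\hat z_0)-\sigma(0)$. Since $a_1=1$ and $a_2=a_4=0$,

$$|\hat a_1\Delta|\ge|\sigma(t)-\sigma(0)|-2\eta,\qquad|\hat a_2\Delta|,\,|\hat a_4\Delta|\le2\eta .$$

Hence $|\hat a_2|,|\hat a_4|=O(\eta)$.

Let $(1,j')$ be the first pair, and define

$$H(v)=\hat a_1\sigma(b\hat z_0+v)+\hat a_{j'}\sigma(b\hat z_0-v)+\sigma(b\hat z_0)\sum_{j\ne1,j'}\hat a_j-\sigma(b)\sum_ja_j.$$

Write $\hat u$ for the value of the form $u$ at $(\hat z_0,\hat z)$. On a test of a good triple, the hypothesis outputs

$$\sigma(b)\sum_ja_j+H(\theta\hat u)+O(T\eta).$$

The last term arises only in the overlapping layout, from patches 2 and 4. Both $H$ and $\phi$ are $O(1)$-Lipschitz, so all four forms of a good triple satisfy

$$|H(\theta\hat u)-\phi(\theta)|=O(T\eta)\qquad\text{for all }\theta\in[0,\theta_0].\tag{6}$$

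Round $\hat z_0,\dots,\hat z_n$ to their signs, and flip all signs if necessary to make $z_0=1$. Suppose a good triple is violated. Then $\hat l_1,\hat l_2,\hat l_3$ are all nonnegative or all nonpositive. The one of least absolute value therefore equals $\lambda(\hat l_1+\hat l_2+\hat l_3)$ for some $\lambda\in[0,1/3]$. Apply (6) to this literal at $\theta_0$, and to the sum at $\lambda\theta_0$. We obtain

$$|\phi(\theta_0)-\phi(\lambda\theta_0)|=O(T\eta),$$

which contradicts Lemma A.1(ii) when $T\eta$ is small.

So all good triples are satisfied. With the constants chosen in the stated order, (5) is less than $\delta$ times the number of clauses. ∎

### 4.4 Putting Things Together: Proof of Theorem 3.1

In each range declared hard, Lemma 4.2 applies and there are at least three pairs. Given a formula, run the learner for its allotted time on the examples of Stage 3. Round its output, and accept if the assignment violates less than a $\delta$ fraction of the clauses.

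By Lemmas 4.3 and 4.4, satisfiable formulas are accepted with probability at least $9/10-o(1)$. Formulas on the other side of the gap are never accepted. A polynomial-time learner thus implies $\mathrm{NP}\subseteq\mathrm{P/poly}$. The upper bounds are proved in Appendix B.1. ∎

## 5 Conclusion and Future Work

Under symmetric isotropic inputs, the range of slopes of the odd part of the activation determines, up to an additive constant, how many patches can be learned properly and efficiently. Overlap lowers this number from $\kappa$ to $(6\kappa)^{1/3}$.

Two questions remain open. The first is the complexity inside the constant-size windows, such as ELU with exactly nine disjoint patches. The second is whether improper learning becomes hard at the same width. Theorem 3.2 shows only that its exponent must grow with $k$.

## Appendix A: Useful Lemmas

**Lemma A.1.** *There is a number $b$ such that $\phi(t)=\sigma(b+t)+\sigma(b-t)-2\sigma(b)$ is not identically zero, and replacing $b$ by $-b$ multiplies $\phi$ by a fixed sign. Moreover:*

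*(i) There are $t_1,t_2,t_3\ge0$ with $\phi(t_1)=\phi(t_2)+\phi(t_3)$ and $t_1^2\ne t_2^2+t_3^2$.*

*(ii) There is $\theta_0>0$ with $|\phi(\theta_0)|>\max_{0\le t\le\theta_0/3}|\phi(t)|$.*

*(iii) For every $Q:\{\pm1\}^\ell\to\{\pm1\}$ there are $(3^\ell-1)/2$ affine forms $v_\pi$, and constants $A$ and $\nu>0$, such that $\sum_\pi\phi(v_\pi(y))=A+\nu Q(y)$ on $\{\pm1\}^\ell$.*

*Proof.* If $\sigma_+$ is nonconstant, take $b=0$. Otherwise $\sigma-\sigma(0)$ is odd, so negating $b$ negates $\phi$. Some $b$ gives $\phi\not\equiv0$, because a continuous midpoint-affine function is affine. In both cases $\phi$ is even and Lipschitz, with $\phi(0)=0$.

(i) For each $t\ge0$, continuity gives $t'\in[0,t]$ with $\phi(t)=2\phi(t')$. If (i) failed, we would always have $t'=t/\sqrt2$. Then $\phi(2^mt)=4^m\phi(t)$ for all $m\ge1$, which is impossible for a nonzero Lipschitz function.

(ii) Fix a positive value attained by $|\phi|$, and let $\theta_0$ be the first positive point where it is attained.

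(iii) The function $\phi$ is not a polynomial, being even, Lipschitz and nonconstant. A continuous function whose $m$-th finite differences all vanish is a polynomial. So for each nonempty $S\subseteq\{1,\dots,\ell\}$ there are $t,h$ with

$$\sum_{\omega\in\{\pm1\}^S}\Big(\prod_i\omega_i\Big)\phi\Big(t+h\sum_i\omega_i\Big)\ne0.$$

For $\chi=\pm1$, the substitution $\omega_i\mapsto\omega_iy_i$ shows that

$$\sum_{\omega:\ \prod_i\omega_i=\chi}\phi\Big(\theta t+\theta h\sum_{i\in S}\omega_iy_i\Big)=A_S(\theta)+\chi B_S(\theta)\prod_{i\in S}y_i,$$

where $B_S$ is continuous, $B_S(0)=0$ and $B_S(1)\ne0$. Thus $2^{|S|-1}$ forms produce any sufficiently small multiple of this monomial, up to an additive constant. Sum over the Fourier expansion of $\nu Q$, with $\nu$ small. ∎

Let $P_a=\sum_ja_jP_j$, and suppose $s\ge r/2$. Pad $w$ with zeros and cut it into the two rows of a $2\times s$ matrix $M_w$. Padded and cut in the same way, $P_a^\top w$ becomes $T_aM_w$, where $T_a\in\mathbb R^{(k+1)\times2}$ has columns $(a,0)$ and $(0,a)$.

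**Lemma A.2.** *We have $\|a\|_1^2\le\binom{k+2}3\lambda_{\min}(T_a^\top T_a)$. Consequently*

$$\|a\|_1\|w\|\le\sqrt W\,\|P_a^\top w\|\tag{7}$$

*holds with $W=\binom{k+2}3$. If $s=r$, it holds with $W=k$.*

*Proof.* Put $a_0=a_{k+1}=0$ and $g_j=|a_{j+1}|-|a_j|$ for $0\le j\le k$. Then

$$\lambda_{\min}(T_a^\top T_a)=\|a\|^2-\Big|\sum_ja_ja_{j+1}\Big|\ge\tfrac12\|g\|^2.$$

Summation by parts gives $\|a\|_1=\sum_{j=0}^k(k/2-j)g_j$. Since $\sum_{j=0}^k(k/2-j)^2=\frac12\binom{k+2}3$, the first claim follows from Cauchy–Schwarz. If $s=r$, then $\|P_a^\top w\|=\|a\|\|w\|$, and $\|a\|_1\le\sqrt k\|a\|$. ∎

## Appendix B: Omitted Proofs

### B.1 Upper bounds in Theorem 3.1

Let $W$ be as in Lemma A.2, and suppose $W<\kappa$. Negating both $\sigma$ and $a^*$ if necessary, we may assume $\gamma>\rho\sqrt W$. For $\|w'\|\le R$, isotropy gives

$$\|f(\cdot,w,a)-f(\cdot,w',a')\|_{L^2}\le L\|a\|_1\|w-w'\|+(|\sigma(0)|+LR)\|a-a'\|_1.\tag{8}$$

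It suffices to list polynomially many proper candidates, one of which has error at most $\epsilon/2$. Losses are polynomially bounded, so validation on fresh examples then finds a candidate with error at most $\epsilon$. Below, $\tau$ is a sufficiently small inverse polynomial. Each required expectation is estimated from polynomially many fresh examples, by Hoeffding's inequality.

**Finite $\kappa$.** Here $k$ is bounded in terms of $\sigma$. Enumerate all nonzero $a\in\tau\mathbb Z^k$ with $\|a\|\le R$. One of them satisfies $\|a-a^*\|_1=O(\tau)$. For each $a$, consider the Convotron direction

$$G(w)=\|a\|_1^{-2}\,\mathbb E\big[(f(x,w,a)-y)P_ax\big].$$

By (8) and isotropy, $G$ is $L$-Lipschitz. Put $\Delta=w-w'$ and $U=\Delta^\top P_ax$, so that $\|U\|_{L^2}=\|P_a^\top\Delta\|$. Symmetry, Cauchy–Schwarz and (7) give

$$\begin{aligned}2\|a\|_1^2\langle G(w)-G(w'),\Delta\rangle&=\mathbb E\Big[U\sum_ja_j\big(\sigma_-(w^\top P_jx)-\sigma_-(w'^\top P_jx)\big)\Big]\\&\ge\gamma\|U\|_{L^2}^2-\rho\|a\|_1\|\Delta\|\,\|U\|_{L^2}\\&\ge(\gamma-\rho\sqrt W)\|U\|_{L^2}^2 .\end{aligned}$$

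Using (7) again, $\langle G(w)-G(w'),\Delta\rangle\ge\mu\|\Delta\|^2$, where $\mu=(\gamma-\rho\sqrt W)/(2W)$ is a positive constant. Hence $w\mapsto w-\mu L^{-2}G(w)$ is a contraction with factor $\sqrt{1-\mu^2/L^2}$.

Iterate this map from $0$, estimating $G$ to accuracy $\tau/\|a\|_1$ and projecting onto the ball of radius $R$ at each step. For the grid point near $a^*$, (8) gives $\|G(w^*)\|=O(R\tau/\|a\|_1)$. Each step therefore satisfies

$$\|w_{\rm new}-w^*\|\le\sqrt{1-\mu^2/L^2}\,\|w-w^*\|+O(R\tau/\|a\|_1).$$

After $O(\log(R/\tau))$ steps we have $\|a\|_1\|w-w^*\|=O(R\tau)$. By (8), the mean squared error is $O(R^2\tau^2)$.

**Infinite $\kappa$.** Now $\sigma_-(t)=\gamma t$, so $\mathbb E[yx]=\frac\gamma2P_{a^*}^\top w^*$. We can thus compute a matrix $\hat C$ within Frobenius distance $\tau$ of $C=T_{a^*}M_{w^*}$.

Let $\Pi$ be the projection onto the top $\min(2,s)$ right singular vectors of $\hat C$. Since $C$ has rank at most two, $\|\hat C(I-\Pi)\|_F\le\tau$, and so $\|C(I-\Pi)\|_F\le2\tau$. Lemma A.2 gives

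$$\|a^*\|_1\,\|M_{w^*}(I-\Pi)\|_F\le2\tau\binom{k+2}3^{1/2}.$$

The $2\times s$ matrices $M$ with $M=M\Pi$ form a space of dimension at most four. Enumerate a $\tau$-net of its ball of radius $R$, and turn each element into a filter by deleting the padding. Deletion increases neither the norm nor the distance to $w^*$.

By (8), one of these filters has error at most $\epsilon/4$ when combined with $a^*$. For each filter, fit the output layer over $\|a\|\le R$ to excess error $\epsilon/4$. This is a convex least-squares problem with polynomially bounded features. ∎

### B.2 Proof of Theorem 3.2

Fix a predicate $Q$ on $\ell$ bits, and use the disjoint layout with $k\ge\max\{3^\ell,\kappa+6\}$. For each $\ell$-tuple $S$ of distinct indices, substitute $z_S$ into the forms of Lemma A.1(iii). Give the resulting paired inputs equal weights summing to $n$.

This family is sparse, so Lemma 4.3 yields an admissible distribution that does not depend on $z$. With probability $1/Z$ an example is *informative*: it comes from a uniform tuple $S$. By (2), its label is then one of two known numbers at distance $2\nu$, selected by $Q(z_S)$. All other examples are silent.

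Set $\epsilon=\nu^2/(100Z)$. By Markov's inequality, rounding a hypothesis of error at most $\epsilon$ predicts $Q(z_S)$ on at least $99\%$ of informative examples.

**Part 1.** We use the standard argument for planted parities; see [8]. Take $Q(y)=\prod_iy_i$ and draw $z$ uniformly. For a query $\psi$ with values in $[-1,1]$,

$$\mathbb E\,\psi(x,f_z(x))=\psi_0+\sum_{|S|=\ell}\psi_S\prod_{i\in S}z_i,\qquad|\psi_S|\le\binom n\ell^{-1},$$

where the coefficients do not depend on $z$. By Chebyshev's inequality, $\psi_0$ is within $\tau$ of this expectation except with probability $\tau^{-2}\binom n\ell^{-1}$.

If every query is answered by its $\psi_0$, the hypothesis is independent of $z$. Its accuracy on informative examples then has mean $1/2$, so it reaches $99\%$ with probability at most $50/99$. Success therefore requires

$$\frac9{10}\le\frac{50}{99}+\frac{q}{\tau^2\binom n\ell}.$$

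Since $n=r-1$, the bound follows.

**Part 2.** Take $Q$ from Assumption 3.3 for $n^{C+1}$ tuples. Given the tuples and challenge bits, simulate a learner running in time $O(d^C)$, using a fresh tuple and its bit for each informative example. Use the hypothesis to predict the bit of one unused tuple, and accept if the prediction is correct.

If the bits are $Q(z_S)$, we accept with probability at least $0.9\cdot0.99-o(1)$. If they are uniform, we accept with probability $1/2$. The advantage exceeds $1/3$, contradicting Assumption 3.3. ∎
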